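\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\past}[1]{{\downarrow}#1}
\newcommand{\F}{\mathbf{F}}
\newcommand{\K}{\mathbf{K}}

\begin{document}

\title{Feedback and the Optimality of Finite-Memory Network Coding over Unbounded Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random linear network coding with finite buffers attains the min-cut of any fixed communication schedule, provided that the field grows with the length of the schedule. Over a fixed field, repeated recoding can destroy the data. We ask whether a protocol with bounded overhead can remain optimal for all time.

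With feedback, it can. Suppose that acknowledgments may carry control bits and that no node ever has more than $w$ packets whose fate it does not know. For $n$ nodes and $k$ messages, we give a \emph{deterministic} protocol with $(nkw)^{O(\log n)}$ bits of header and control state. At every moment of every such schedule, even an infinite one, each buffer has \emph{exactly} the rank that could have been routed to it in hindsight. The nodes know nothing about the topology. They find their coefficients by a local exhaustive search.

Without feedback, it cannot. For every finite-memory protocol, even a randomized nonlinear one, there is a long schedule with six nodes, one-packet relays, delays $O(k)$ and min-cut $k$ on which only about six packets' worth of data can be delivered reliably. This obstruction disappears for oblivious schedules of synchronous rounds. There, a feedback-free protocol with $O(n\log(nk/\eps))$-bit coefficients attains the min-cut at any given node and round, however late, with probability $1-\eps$.
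\end{abstract}

\section{Introduction}\label{sec:intro}

Linear codes achieve the multicast capacity of a network~\cite{li}, and their coefficients may be drawn at random~\cite{ho}. In the packetized form of this idea~\cite{chou,lun}, nodes buffer what they hear and transmit random combinations of it. Haeupler, Kim and M\'edard~\cite{hkm} proved that this protocol is optimal in a strong sense. On any schedule fixed in advance, with high probability, each node decodes as soon as someone who knew the schedule could have routed the messages to it. They proved the same for finite buffers, against routing with the same buffers, and without using feedback.

The result for finite buffers has a cost that depends on time. Its proof applies the bound of~\cite{ho} to a circuit with gates for every event, so the field must grow with the length of the schedule. The $O(\log n)$-bit coefficients of~\cite{hkm} are justified for schedules of polynomial length. The reason for the restriction is that a node with a full buffer has to overwrite data, and any overwrite may lose a dimension for good (compare the ``forgetting'' of~\cite{hm}). This leaves a basic question. Can a network of finite machines attain the finite-memory min-cut for as long as it runs?

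The closest positive result we know comes from distributed storage~\cite{dimakis}. Wu~\cite{wu} showed that one finite field supports any number of repairs, if each repair is chosen with knowledge of the coding vectors of all nodes. Deterministic distributed codes for unknown networks appear in~\cite{hjvx} and~\cite{hk}, but their parameters depend on the size of the network that is traversed or on the number of rounds. Feedback has been used to shorten the queues of coded networks~\cite{arq}. None of these works gives a distributed protocol whose overhead is independent of time and which is optimal on each schedule.

We show that the answer depends on feedback.

\emph{With feedback, the min-cut can be attained forever and without error} (Theorem~\ref{thm:main}). We assume that acknowledgments carry control bits and that each node has at most $w$ packets outstanding. Our protocol is deterministic, has overhead $(nkw)^{O(\log n)}$, and keeps the rank of every buffer equal to its min-cut at all times. As this holds on all such schedules, it also holds against an adversary who sees the whole state of the network. The overhead does not depend on the message length, so it is negligible for long messages. The protocol is not computationally efficient.

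\emph{Without feedback, almost all of the min-cut can be lost} (Theorem~\ref{thm:lower}). On six-node schedules with delays $O(k)$ and one-packet relays, our protocol delivers $k$ packets, whereas no feedback-free protocol can guarantee more than about six over unbounded time. Feedback that says nothing about the data thus gains an unbounded factor.

\emph{In synchronous rounds, feedback is not needed against an oblivious adversary} (Theorem~\ref{thm:rounds}). A small change to the accumulator protocol of~\cite{lunfm,hm} makes its failure probability independent of the number of rounds.

Section~\ref{sec:review} recalls finite-memory coding and the one tool that we import from distributed computing. Section~\ref{sec:model} defines the model. Section~\ref{sec:results} constructs the protocol and proves the three theorems, and Section~\ref{sec:conclusion} lists what remains open.

\section{Network Coding and Time-Stamp Review}\label{sec:review}

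\subsection{Packetized Coding with Finite Buffers}

In a linear protocol the $k$ messages are vectors over a finite field. Every stored or transmitted packet is a linear combination of them and comes with its $k$ coefficients. The \emph{rank} of a buffer is the rank of its coefficient vectors, and a node can decode when this rank is $k$.

The \emph{accumulator}~\cite{lunfm,hm} gives node $v$ a buffer of $\mu_v$ registers, initially zero. To send, $v$ forms a random combination of its registers. On obtaining a packet or a message, it adds an independent random multiple of it to each register.

Two nodes are enough to see the effect of time. Give each one register over $\F_q$, let them hold independent vectors, and let them send to each other simultaneously in every round. A round multiplies their contents by a $2\times2$ matrix that is singular with probability $(q-1)^3/q^4$. A dimension is lost after $O(q)$ rounds in expectation, although ignoring all packets would have preserved both.

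\subsection{Bounded Time-Stamps}\label{sec:stamps}

Consider a set of \emph{agents} and a finite sequence of events, each with a nonempty set of agents as its \emph{participants}. The \emph{causal order} $\le$ is the smallest partial order in which $e\le f$ whenever $e$ comes before $f$ and shares a participant with it. We write $\past{e}=\{f:f\le e\}$ and call $\past{e}\setminus\{e\}$ the \emph{strict past} of $e$. A \emph{downset} is a union of sets $\past{e}$. The \emph{view} of an agent is $\past{e}$ for its latest event $e$, and is empty at the start.

\begin{theorem}[Mukund and Sohoni~\cite{ms}]\label{thm:gossip}
For $p$ agents there is a deterministic procedure with the following properties. Each agent keeps $\poly(p)$ bits. At an event, only the states of the participants are read and updated. For every agent $c$, the participants determine which of them have in their view the latest event of $c$ that occurs in any of their views.
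\end{theorem}

If no participant has heard of $c$, they all count as having the latest information on $c$.

\section{Network Model: Unbounded Schedules}\label{sec:model}

There are $n\ge2$ nodes and $k$ messages of $l$ bits each. Node $v$ can buffer $\mu_v\ge1$ packets. Since more than $k$ are never useful, we assume $\mu_v\le k$. Nodes have identifiers and know the parameters of the model, but they neither know nor control the schedule.

\begin{definition}[Schedule]
A schedule is a finite or infinite sequence of events of three kinds: a message is \emph{generated} at a node, a node \emph{sends} a packet, or a node \emph{receives} a packet that another node sent earlier. A message may be generated many times and at many nodes. A packet may be received by any set of nodes, once each, with arbitrary delays.
\end{definition}

\begin{definition}[Min-cut]
A \emph{routing} moves tokens through a schedule. There is at most one token per message, and it enters at an event that generates this message. Tokens wait at nodes or travel in packets. A packet carries at most one token, to one of its receivers, and node $v$ never holds more than $\mu_v$ tokens. We let $\cut(v,t)$ be the largest number of tokens that a routing can have at $v$ after $t$ events.
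\end{definition}

Routings are the integral flows in the information flow graph $G_\mu$ of~\cite{hkm}. So $\cut(v,t)$ is the min-cut between the messages and the buffer of $v$. It bounds the rank of this buffer under every linear protocol, because the buffer is a linear function of the packets on any cut.

A protocol has \emph{overhead} $\eta$ if its packets have at most $l+\eta$ bits and node $v$ keeps at most $\mu_vl+\eta$ bits between events.

\begin{definition}[Feedback and window]
In the model with feedback, each receiver of a packet returns an acknowledgment to the sender. It has at most $\eta$ bits and does not depend on the contents of the messages. A packet is \emph{open} from the time it is sent until, for every other node, the sender either has its acknowledgment or knows that it does not receive the packet. A schedule has \emph{window} $w$ if no node ever has more than $w$ open packets.
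\end{definition}

For example, suppose that a node sends at most once per time step and that all acknowledgments for a packet arrive within $\Delta$ steps of its sending. Timeouts then give a window of $\Delta+1$. We assume no connectivity or fairness. Any group of nodes may be silent, or cut off from the others, for any length of time.

\section{Our Results}\label{sec:results}

We first construct the protocol with feedback and prove it optimal. We then turn to networks without feedback.

\subsection{General Approach}

Our protocol adds packets together according to a fixed pattern. Its only freedom is to multiply a register by a nonzero scalar. The aim is to keep nonzero every minor of the global coding matrix that corresponds to a routing. A planner who saw the whole matrix could do so by avoiding a bounded number of bad scalars, as in~\cite{wu}. A node, however, knows only its causal past. If it must allow for every matrix that the others might have reached in the meantime, there are more constraints than field elements, whatever the field.

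We remove this obstacle in three steps. First, the nodes cut the schedule into blocks, each involving at most half of them or a single event. A block may be arbitrarily long, and it is coded recursively over a subfield. Second, we order the blocks so that any event has full knowledge of all but polynomially many of the earlier ones. This rests on the fact that two majorities intersect, as in quorum systems~\cite{thomas}. Third, a register uses the large field only when it enters a block, and it then takes its scalar from a small fixed pool. The part of the earlier blocks that a node has not seen therefore has few possible values, and the node can guard against all of them.

\subsection{The Protocol and its Transformation}\label{sec:protocol}

We begin by turning packets in flight into agents.

\begin{definition}[Register transform]
The agents are the nodes, a \emph{message slot} $(i,v)$ for each message $i$ and node $v$, and a \emph{channel slot} $(v,h,u)$ for all nodes $v\ne u$ and $1\le h\le w$. Node $v$ has $\mu_v$ registers and each slot has one. Initially $(i,v)$ holds message $i$ and all other registers are zero. Events act as follows.
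\begin{itemize}
\item When message $i$ is generated at $v$, slot $(i,v)$ is added to every register of $v$.
\item When $v$ sends, it picks an index $h$ that none of its other open packets uses. All slots $(v,h,u)$ are overwritten with the sum of the registers of $v$.
\item When $u$ receives this packet, slot $(v,h,u)$ is added to every register of $u$ and is then set to zero.
\end{itemize}
The participants of an event are the slots named in its rule and the one node at which it happens, called its \emph{owner}.
\end{definition}

Let $N\le 2nk+n^2w$ be the number of registers. There are at most $N$ agents. An event $e$ acts by an $N\times N$ matrix $M_e$ over $\F_2$ that reads and changes only the registers of its participants. A \emph{run} is any finite sequence of such events. We write $A[J,I]$ for the submatrix of $A$ with rows $J$ and columns $I$.

A run $e_1,\dots,e_T$ \emph{links} a set $I_0$ of registers to a set $I_T$ if there are sets $I_1,\dots,I_{T-1}$, all of the same size as these, with $\det M_{e_t}[I_t,I_{t-1}]\ne0$ for every $t$. A matrix $A$ is \emph{faithful} to the run if $\det A[J,I]\neq 0$ whenever the run links $I$ to $J$.

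In a \emph{scaling rule} each agent keeps a control state. At an event $e$ the participants pool their states, multiply their registers by nonzero scalars, apply $M_e$, and update their states. The product of all these operations is the \emph{transfer matrix} of the run.

Adjacent events with no common participant act on disjoint registers. Swapping them, with their scalars, changes neither the links nor the transfer matrix. In the analysis we may therefore list the events in any order that respects $\le$.

Now fix a set $X$ of nodes and a run whose owners all lie in $X$.

\begin{definition}[Checkpoints and labels]
Proceed along the run. Let $Z(e)$ be the set of owners of those events in $\past{e}$ that lie in $\past{g}$ for no checkpoint $g<e$. The event $e$ is a \emph{checkpoint} if $|Z(e)|>|X|/2$. Let $R(e)$ be the set of checkpoints in $\past{e}$. Put $Y(e)=\emptyset$ if $e$ is a checkpoint and $Y(e)=Z(e)$ otherwise.

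The \emph{label} of $e$ is $(R(e),Y(e))$. Its \emph{height} is $(|R(e)|,|Y(e)|)$, and heights are ordered lexicographically. The events with one label form a \emph{block}, and those with one height form a \emph{layer}.
\end{definition}

In both cases, $Y(e)$ is the set of owners of the events in $\past{e}\setminus\bigcup_{g\in R(e)}\past{g}$. Thus $e\le f$ implies $R(e)\subseteq R(f)$, and if these sets are equal then $Y(e)\subseteq Y(f)$. This gives the first two of the following facts.
\begin{itemize}
\item[(B1)] Heights do not decrease along $\le$, and the events of an agent within one block are consecutive among its events.
\item[(B2)] Different blocks of one layer have no common participant.
\item[(B3)] A checkpoint is a block by itself. In any other block, with label $(R,Y)$, all owners lie in $Y$, and $|Y|\le|X|/2$.
\end{itemize}
For (B3), note that the owner of $e$ belongs to $Z(e)$, and that a checkpoint $g$ is the largest element of $R(g)$.

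We use fields $\F_2=\K_0\subset\K_1\subset\cdots$. Put $s=2N^4$ and $p=2N^2+2$. Given $\K_{d-1}$, let
\[
H_d=4^N\bigl(|\K_{d-1}|^{N^2}(p+2)^N\bigr)^{s+1},
\]
and let $\K_d$ be its smallest extension with at least $4H_d^2$ elements. Then $\log|\K_d|=O(N^6\log|\K_{d-1}|)$, so
\begin{equation}\label{eq:field}
\log|\K_d|\le N^{O(d)}.
\end{equation}
For each $d\ge1$, register $r$ has a \emph{pool} $\Lambda_r$ of at most $p$ nonzero elements of $\K_d$. We suppress the index $d$ of the pools.

\begin{definition}[Safe scalars]
Let $G\in\K_d^{N\times N}$ and let $r$ be a register. A \emph{test} for $(G,r)$ is a polynomial in $x$ of the form
\begin{equation}\label{eq:test}
\det\,(B_0E_0\,B_1E_1\cdots B_sE_s\,G)[J,I].
\end{equation}
Here $|I|=|J|$, each $B_i$ is an $N\times N$ matrix over $\K_{d-1}$, and each $E_i$ is diagonal. The entry of $E_i$ at a register $r'\ne r$ lies in $\Lambda_{r'}\cup\{0,1\}$. Its entry at $r$ is $x$ for $i=0$ and $1$ otherwise. A scalar is \emph{safe} for $(G,r)$ if it is a root of no nonzero test.
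\end{definition}

\begin{definition}[The rule $\Pi_d(X)$]
Let $|X|<2^d$, and let $C_0\in\K_d^{N\times N}$ be a start matrix known to all agents. For $d=0$ there are no events and nothing to define. For $d\ge1$, an event $e$ is handled as follows.
\begin{enumerate}
\item Let $G_e$ be the transfer matrix of the strict past of $e$, multiplied on the right by $C_0$.
\item A participant \emph{enters} at $e$ if $e$ is its first event in the block of $e$. It then multiplies each of its registers $r$ by the first element of $\Lambda_r$ that is safe for $(G_e,r)$, and it resets its state for the rules $\Pi_{d-1}$.
\item If $e$ is a checkpoint, apply $M_e$. Otherwise pass $e$ to the rule $\Pi_{d-1}(Y(e))$ with the identity as start matrix.
\end{enumerate}
\end{definition}

By (B1) and (B3), every block other than a checkpoint is processed by a fresh copy of $\Pi_{d-1}(Y)$, exactly as if it were a run of its own. At each event, the scalings of all levels come first, and then $M_e$ is applied once.

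\subsection{Simulation and Optimality Proofs}

We first show that safe scalars exist. The argument resembles the existence proofs for hitting sets~\cite{hs}.

\begin{lemma}\label{lem:pools}
The pools can be chosen so that, for all $G\in\K_d^{N\times N}$ and all $r$, some element of $\Lambda_r$ is safe for $(G,r)$.
\end{lemma}
\begin{IEEEproof}
Let $q=|\K_d|$ and fill each pool with $p$ independent uniform nonzero elements. Fix $G$ and $r$, and condition on all pools other than $\Lambda_r$. This determines the tests for $(G,r)$, and there are at most $H_d$ of them. By the Cauchy--Binet formula each has degree at most one. A sample is therefore unsafe with probability at most $H_d/(q-1)\le q^{-1/2}$. A union bound over $G$ and $r$ shows that the pools fail with probability at most $Nq^{N^2}q^{-p/2}=N/q<1$.
\end{IEEEproof}

We fix such pools once and for all. The labels are unbounded objects, but the agents never have to store them.

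\begin{lemma}\label{lem:finite}
The rule $\Pi_d(X)$ can be implemented with $N^{O(d)}$ bits of control state per agent.
\end{lemma}
\begin{IEEEproof}
The participants of $e$ need $G_e$, the set $Z(e)$, and the list of those among them who enter. They run the procedure of Theorem~\ref{thm:gossip}.

For every agent $c$, agent $a$ stores the rows of the current matrix that $c$ had after its last event in the view of $a$. Initially these are rows of $C_0$. Taking the latest copy for each $c$ yields $G_e$. After the event, all participants store these copies, with their own rows updated.

Agent $a$ also stores $Y_a=Y(f)$ for its last event $f$, initially $\emptyset$. The owner of $e$ is in $Z(e)$. Another node $v$ is in $Z(e)$ exactly if it has an event in $\past{e}$ and its last such event lies in $\past{g}$ for no checkpoint $g<e$. Any such $g$ would be in the view of a participant with the latest information on $v$. Hence $v\in Z(e)$ if and only if $v\in Y_a$ for all participants $a$ with the latest information on $v$.

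At a checkpoint all participants enter. To handle other events, give each node $v$ a dummy agent that takes part only in the checkpoints owned by $v$. This does not change the causal order. Run a second copy of the time-stamp procedure that includes the dummies. If $e$ is not a checkpoint, the view of a participant $a$ contains all of $R(e)$ exactly if $a$ has the latest information on every dummy. So $a$ enters unless this holds and $Y_a=Y(e)$.

These data take $N^2\log|\K_d|+\poly(N)$ bits, in addition to the state for one rule $\Pi_{d-1}$. The bound follows from~\eqref{eq:field}.
\end{IEEEproof}

The next two lemmas bound what an event has not seen. Both use the following observation. Let $W$ be a downset, and let its \emph{frontier} consist of the last event in $W$ of each agent. For $f\notin W$, every event of $\past{f}\cap W$ lies in $\past{g}$ for a frontier event $g\le f$. Indeed, follow a causal chain from that event to $f$ in which each step goes to the next event of some agent. The last member of the chain in $W$ is on the frontier. The frontier has at most $N$ elements. Therefore, as $f$ moves up a chain outside $W$, the set $\past{f}\cap W$ changes at most $N$ times and takes at most $N$ nonempty values.

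\begin{lemma}\label{lem:majority}
For any downsets $U$ and $V$, at least one of $U\setminus V$ and $V\setminus U$ contains at most $N^2$ checkpoints.
\end{lemma}
\begin{IEEEproof}
The events of a node are totally ordered, so no node owns events in both differences. By symmetry, assume that $U\setminus V$ has at most $|X|/2$ owners. Put $W=U\cap V$.

Let $g$ be a checkpoint in $U\setminus V$. Since $|Z(g)|>|X|/2$, some node of $Z(g)$ owns no event in $U\setminus V$. Hence $\past{g}\cap W$ contains an event that lies in $\past{g'}$ for no checkpoint $g'<g$. Along the checkpoints that one node owns in $U\setminus V$, the sets $\past{g}\cap W$ are thus nonempty and strictly increasing. Each node owns at most $N$ of them.
\end{IEEEproof}

\begin{lemma}\label{lem:unseen}
For every event $e$, at most $s=2N^4$ of the layers below that of $e$ contain an event outside $\past{e}$.
\end{lemma}
\begin{IEEEproof}
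Fix an agent, and let $f_1<\dots<f_m$ be its events that lie in lower layers and outside $\past{e}$. Since $|R(f_m)|\le|R(e)|$, the set $\past{f_m}\setminus\past{e}$ contains no more checkpoints than $\past{e}\setminus\past{f_m}$. By Lemma~\ref{lem:majority} it contains at most $N^2$.

The set $R(f_i)$ is determined by $\past{f_i}\cap\past{e}$ and by the checkpoints in $\past{f_i}\setminus\past{e}$. As $i$ grows, the former changes at most $N$ times and the latter at most $N^2$ times. So $R(f_i)$ takes at most $N^2+N+1\le2N^2$ values. The number $|Y(f_i)|$ takes at most $N$ values. Each of the at most $N$ agents thus accounts for at most $2N^3$ layers.
\end{IEEEproof}

\begin{lemma}\label{lem:faithful}
Let $A$ be the transfer matrix of $\Pi_d(X)$, with start matrix $C_0$, on a run whose owners lie in $X$. If $\det C_0[I_0,I]\ne0$ and the run links $I_0$ to $J$, then $\det (AC_0)[J,I]\ne0$. In particular, $A$ is faithful when $C_0$ is the identity.
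\end{lemma}
\begin{IEEEproof}
We use induction on $d$. For $d=0$ the run is empty. For $d\ge1$, sort the events by height, as (B1) allows, and number the layers $1,2,\dots$ in this order.

\emph{Step 1: the form of a layer.} Let $S_j$ be the set of registers whose agents take part in layer $j$. By (B2) each of these agents enters exactly once in the layer. Its entry scalings commute with the earlier events of the layer, which do not involve it. So the layer acts as $A_jD_j$. The diagonal matrix $D_j$ has the entry scalars on $S_j$ and ones elsewhere. The matrix $A_j$ is the product of the matrices that item 3 of the rule produces for the blocks. These lie over $\K_{d-1}$ and are faithful to their blocks, trivially for checkpoints and by induction otherwise. They act on disjoint registers, so their minors multiply and $A_j$ is faithful to the layer.

\emph{Step 2: a nonzero polynomial.} Put $C_j=A_jD_jC_{j-1}$. We show by induction on $j$ that $\det C_j[J,I]\ne0$ for every $J$ to which the first $j$ layers link $I_0$. Such a link passes through a set $J'$ with $\det C_{j-1}[J',I]\ne0$ and $\det A_j[J,J']\ne0$. Replace the entry scalars of layer $j$ by variables $x_r$, $r\in S_j$, and keep all other scalars at their actual values. The minor $\det C_j[J,I]$ becomes
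\[
\Phi(x)=\sum_{L}\det A_j[J,L]\,\det C_{j-1}[L,I]\prod_{r\in L\cap S_j}x_r .
\]
Since $A_j$ is the identity outside $S_j$, only sets with $L\setminus S_j=J\setminus S_j$ contribute. These give distinct monomials, and the term $L=J'$ is nonzero. So $\Phi$ is a nonzero multilinear polynomial. It therefore has a nonzero value at some point of $\{0,1\}^{S_j}$.

\emph{Step 3: substituting the actual scalars.} Start at this point and change the coordinates to their actual values one by one. Do so in the order in which the entries occur in the run, breaking ties within an event arbitrarily. We claim that $\Phi$ stays nonzero.

Consider the turn of register $r$, whose agent enters at $e$. Let $\phi(x_r)$ be $\Phi$ with all other coordinates at their present values. This is a nonzero polynomial. All entries in the strict past of $e$ already have their actual values. List the events of the first $j$ layers with the strict past of $e$ first, followed by the others in order of height. The first part, together with $C_0$, gives $G_e$.

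The other events lie in layer $j$ and, by Lemma~\ref{lem:unseen}, in at most $s$ lower layers. As in Step 1, what remains of each layer acts as a diagonal matrix of entry scalars followed by a matrix over $\K_{d-1}$. At a register $r'\ne r$, each diagonal entry lies in $\Lambda_{r'}\cup\{0,1\}$. At $r$ it is $x_r$ in layer $j$. It is $1$ in the lower layers, because all earlier events of the agent of $r$ are in the strict past of $e$. After padding with identity matrices, $\phi$ has the form~\eqref{eq:test}. It is thus a nonzero test for $(G_e,r)$, and the safe scalar chosen for $r$ is not a root of it.

This proves the claim, and with it $\det C_j[J,I]\ne0$.
\end{IEEEproof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For all $n$, $k$, $w$ and all buffer sizes, there is a deterministic linear protocol with feedback whose overhead is $(nkw)^{O(\log n)}$, for every $l$, and which has the following property. On every finite or infinite schedule with window $w$, for every node $v$ and every $t$, the buffer of $v$ has rank $\cut(v,t)$ after $t$ events.
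\end{theorem}
\begin{IEEEproof}
Run $\Pi_d(X)$, where $X$ is the set of all nodes and $d=\lfloor\log_2n\rfloor+1$. Pad the messages to vectors over $\K_d$. Let the row of $C_0$ for slot $(i,v)$ be the $i$-th unit vector, and let all other rows be zero. The rows of the current matrix are then the coefficient vectors of the registers, padded with zeros.

\emph{Simulation.} Node $v$ keeps the control states of its message slots. Slot $(i,v)$ always holds a known multiple of message $i$ and is read only when that message is generated, so its payload need not be stored.

After a send, all slots $(v,h,u)$ hold the same payload. The packet consists of this payload, the pair $(v,h)$, and the control states of these slots. The sender keeps a copy of the control states. A receiver $u$ carries out its event and returns the new control state of $(v,h,u)$ as its acknowledgment. If $u$ does not receive the packet, the sender's copy is still current. So when the packet is no longer open, $v$ has all the states it needs to reuse $h$. It does not need the old payloads, which the next send overwrites. Lemma~\ref{lem:finite} now bounds the overhead by $N^{O(\log n)}$. No control state depends on the contents of the messages.

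\emph{Optimality.} Take a routing with $\rho=\cut(v,t)$ tokens, all of which end at $v$, and let $I$ be the set of their messages. We keep the tokens in distinct registers. A token that will enter at node $u$ with message $i$ starts in slot $(i,u)$. A travelling token occupies the channel slot of its packet and its receiver. A token arriving at a node takes a free register, which exists by the buffer constraint. Let $I_\tau$ be the set of occupied registers after $\tau$ events. Then $\det C_0[I_0,I]=1$.

We check that $\det M_e[I_\tau,I_{\tau-1}]=1$ for the $\tau$-th event $e$. If no token moves, then no channel slot of $e$ is occupied, and the submatrix is unitriangular. Otherwise one token moves, from $r$ to $r'$, and the entry in row $r'$ and column $r$ is $1$. For a send, all other rows of the submatrix are the unit vectors of their own registers. For a generation or a reception, this entry is the only nonzero one in row $r'$, and deleting its row and column leaves the identity.

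The run therefore links $I_0$ to a set of $\rho$ registers of $v$. By Lemma~\ref{lem:faithful} these have rank $\rho$. The rank cannot exceed the min-cut.
\end{IEEEproof}

The protocol performs $O(\mu_v)$ operations on payloads per event, as the accumulator does. Its expensive part is the search through the tests. This takes time $2^{(nkw)^{O(\log n)}}$ per event, independently of $l$ and $t$.

\subsection{Feedback Is Necessary}

A \emph{feedback-free protocol} has packets of $B$ bits and relays with $S$ bits of state. At an event, the new state of the relay and any packet that it sends are arbitrary functions of its old state, the packet or message it obtains, a global clock, and a random string shared by all nodes. The sink has unlimited memory and may be told the schedule.

The proof below forces the states reached from different messages to merge. Niesen, Fragouli and Tuninetti~\cite{nft} found a related collapse in long cascades of noisy channels with finite processing. Here the schedule itself destroys nothing, since its min-cut is always $k$.

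\begin{theorem}\label{thm:lower}
Let $k,l,B,S\ge1$ and $0<\delta<1$. For every feedback-free protocol there is a schedule on five relays and a sink, with delays $O(k)$ and length $2^{O(k(B+S))}/\delta$, such that:
\begin{enumerate}
\item the final min-cut to the sink is $k$, even if every relay has a buffer of one packet;
\item the sink recovers $k$ uniformly random $l$-bit messages with probability at most $2^{B+5S-kl}+\delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $Q=2^{B+5S}$, $L=kQ^2$ and $P=\lceil Q^{4k}/\delta\rceil$.

\emph{The schedule.} The relays are a node $c$ and two \emph{rings}. A ring has two nodes $a,b$ and $k$ \emph{tracks}. Each track holds at most one packet in flight from $b$ to $a$. A \emph{cycle} of a ring has $k$ steps. In step $h$, node $a$ receives the packet on track $h$, if there is one, and sends a packet to $b$. Then $b$ receives it and sends a packet onto track $h$. At the start, one ring performs a cycle in which message $h$ is generated at $a$ at the beginning of step $h$.

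There follow $P$ phases. In each, the ring whose tracks are full is \emph{old}, and the other, whose tracks are empty, is \emph{new}. A phase has $L$ iterations. In an iteration the old ring performs a cycle, and $c$ also receives all $k$ packets sent by its node $a$. Then $c$ sends one packet, the \emph{offer}. Then the new ring performs a cycle.

For each phase we choose an independent uniform $k$-subset $\{i_1<\dots<i_k\}$ of the iterations. The offer of iteration $i_h$ reaches node $a$ of the new ring in step $h$ of that iteration, just before $a$ sends. All other offers are lost. At the end of the phase, the packets on the old tracks are lost and the rings exchange roles. After the last phase, the $k$ remaining packets go to the sink. Every possible event has a reserved time step, so the clock reveals nothing about our choices. Every packet is lost or delivered within $O(k)$ time steps.

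\emph{The min-cut.} In each phase, token $h$ circulates on old track $h$ until iteration $i_h$. It then moves to $c$, travels in the offer, and continues on new track $h$. No relay ever holds two tokens. This proves the first claim for all choices of the subsets.

\emph{Merging.} Fix the random string. The \emph{configuration} at the start of a phase consists of the five relay states and the $k$ packets on the tracks. Given the earlier subsets, it is a function of the messages. Let $m$ be the number of values that it takes. Then $m\le Q^k$, and $m$ never increases from one phase to the next.

During a phase, the behavior of the old ring and of $c$ does not depend on the subset chosen for that phase. Define the $i$-th \emph{signature} of a configuration to consist of the $i$-th offer, the final states of these three nodes, and the initial states of the two nodes of the new ring. There are at most $Q$ possible signatures. The next configuration is determined by the subset and the signatures with indices $i_1,\dots,i_k$.

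Suppose that $m>Q$, and pick $Q+1$ of the configurations. For every $i$, two of them have the same $i$-th signature. There are at most $Q^2$ pairs, so some pair agrees for at least $L/Q^2=k$ indices. With probability at least $\binom{L}{k}^{-1}\ge Q^{-3k}$, our subset consists of such indices, and then $m$ decreases.

The expected number of phases that start with $m>Q$ is hence at most $Q^{4k}$. By Markov's inequality, $m\le Q$ holds after $P$ phases with probability at least $1-\delta$. In that case the sink decodes correctly for at most $Q$ of the $2^{kl}$ message tuples. Its overall success probability is at most $Q2^{-kl}+\delta$. This bound survives averaging over the random string, so it holds for some fixed choice of the subsets. The length of the schedule is $O(kLP)=Q^{O(k)}/\delta$.
\end{IEEEproof}

For one-packet relays and overhead $\eta$ we have $B,S\le l+\eta$. Taking $\delta=1/4$ shows that success probability $1/2$ on all these schedules requires
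\[
kl\le 6(l+\eta)+2 .
\]
For $k\ge7$, no overhead independent of $l$ satisfies this for all $l$. If acknowledgments return within $O(k)$ steps, the same schedules have window $O(k)$. Theorem~\ref{thm:main} then delivers all $k$ messages with overhead $k^{O(1)}$. The window assumption also cannot simply be dropped, since all acknowledgments could then be delayed until the schedule ends.

\subsection{Synchronous Rounds Without Feedback}

The schedules above keep data in flight at all times. We finally show that feedback can be avoided if the links are emptied after each round.

A \emph{$b$-round schedule} is a sequence of steps, each of which is a generation event or a round. In a round, at most $b\le n$ nodes send one packet each, and then all receptions of these packets take place.

Let $q$ be a power of two, and let $\theta\in\F_{q^{b+1}}$ have degree $b+1$ over $\F_q$. The \emph{$\theta$-accumulator} is the accumulator over $\F_{q^{b+1}}$ that draws its sending coefficients uniformly from $\F_q$, and its coefficients for receptions and generations uniformly from $\theta\F_q$. The proof below adapts the chain argument that is standard for subgroups generated by irreducible varieties~\cite{borel}.

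\begin{theorem}\label{thm:rounds}
Fix a $b$-round schedule independently of the coefficients, a node $v$, and a time $t$ at the end of a step. Under the $\theta$-accumulator, the buffer of $v$ has rank $\cut(v,t)$ with probability at least $1-2nk^3/q$. For $b=1$ the same holds for the ordinary accumulator over $\F_q$.
\end{theorem}
\begin{IEEEproof}
We work over the algebraic closure of $\F_2$. Let $C_j$ be the matrix of the coefficient vectors of all buffers after $j$ steps. It has at most $nk^2$ entries. We have $C_j=\varphi_j(C_{j-1},y)$, where $y$ is a fresh uniform vector over $\F_q$. The map $\varphi_j$ is affine in its first argument and has degree at most two in $y$. It is the identity for $y=0$.

For every $y$ over $\F_q$, the map $\varphi_j(\cdot,y)$ is invertible. For a generation it is a translation. For a round it is multiplication by $\mathrm{Id}+\theta UW$, where $U$ and $W$ are matrices over $\F_q$ and $W$ has $b$ rows. The determinant equals $\det(\mathrm{Id}+\theta WU)$. This is a polynomial in $\theta$ over $\F_q$ of degree at most $b$ with constant term $1$, so it is nonzero. If $b=1$ then $WU=0$, as a sender does not receive its own packet, and we may take $\theta=1$.

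Let $\mathcal V_0=\{0\}$. Let $\mathcal V_j$ be the Zariski closure of the set of all $\varphi_j(C,y)$ with $C\in\mathcal V_{j-1}$ and $y$ over the algebraic closure. These varieties are irreducible and nested. A strict inclusion raises the dimension, so the number $c_j$ of strict inclusions up to step $j$ is at most $nk^2$.

We claim that every polynomial $f$ of degree at most $k$ that does not vanish identically on $\mathcal V_j$ satisfies
\[
\Pr[f(C_j)=0]\le 2kc_j/q .
\]
This is clear for $j=0$. For $j\ge1$ put $f_y=f(\varphi_j(\cdot,y))$, which has degree at most $k$.

If $\mathcal V_j=\mathcal V_{j-1}$, then for every $y$ over $\F_q$ the affine automorphism $\varphi_j(\cdot,y)$ maps this variety into itself. The image is closed and has the same dimension, so the map is onto. Hence no $f_y$ vanishes identically on $\mathcal V_{j-1}$, and the induction hypothesis gives the claim.

If $\mathcal V_j\ne\mathcal V_{j-1}$, choose $C\in\mathcal V_{j-1}$ such that $f_y(C)$ is a nonzero polynomial in $y$. Its degree is at most $2k$, so by the Schwartz--Zippel lemma it vanishes with probability at most $2k/q$. For all other $y$ the induction hypothesis applies to $f_y$. This proves the claim.

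It remains to find a point of $\mathcal V_j$ at which the rows of $v$ have rank $\cut(v,t)$, where step $j$ ends at time $t$. Imagine that acknowledgments arrive after each round, and run the protocol of Theorem~\ref{thm:main} with $w=1$. Divide each buffer register by the product of all scalars applied to it so far. The result is an execution of the accumulator, with coefficients in the algebraic closure and with the same ranks. It provides the required point. Now apply the claim to a minor of order $\cut(v,t)$ in the rows of $v$ that is nonzero there.
\end{IEEEproof}

Thus coefficients of $O(b\log(nk/\eps))$ bits suffice for failure probability $\eps$. By a union bound over the nodes, the same size lets every node decode at the end of the first step in which its min-cut reaches $k$, whenever that step occurs.

\section{Conclusion}\label{sec:conclusion}

The hindsight optimum of~\cite{hkm} can be attained for all time by a deterministic network of finite machines, if acknowledgments carry control bits and the window is bounded. Without feedback, a time-independent guarantee is still possible for oblivious synchronous rounds. For general delays it is impossible, and the loss can be a factor of order $k$.

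Two questions remain. The overhead in Theorem~\ref{thm:main} is polynomial in $k$ and $w$ for fixed $n$, but only quasi-polynomial in $n$, and the coefficients are found by exhaustive search. We do not know whether the overhead or the running time can be made polynomial. We also do not know whether acknowledgments that report only the arrival of a packet would be enough.

\begin{thebibliography}{99}

\bibitem{li} S.-Y.~R. Li, R.~W. Yeung, and N.~Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~2, pp. 371--381, 2003.

\bibitem{ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp. 4413--4430, 2006.

\bibitem{chou} P.~Chou, Y.~Wu, and K.~Jain, ``Practical network coding,'' in \emph{Proc. 41st Allerton Conference}, 2003.

\bibitem{lun} D.~Lun, M.~M\'edard, R.~Koetter, and M.~Effros, ``On coding for reliable communication over packet networks,'' \emph{Physical Communication}, vol.~1, no.~1, pp. 3--20, 2008.

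\bibitem{hkm} B.~Haeupler, M.~Kim, and M.~M\'edard, ``Optimality of network coding in packet networks,'' arXiv:1102.3569, 2011.

\bibitem{hm} B.~Haeupler and M.~M\'edard, ``One packet suffices -- highly efficient packetized network coding with finite memory,'' arXiv:1102.3204, 2011.

\bibitem{dimakis} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.

\bibitem{wu} Y.~Wu, ``Existence and construction of capacity-achieving network codes for distributed storage,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~28, no.~2, 2010.

\bibitem{hjvx} T.~Ho, S.~Jaggi, S.~Vyetrenko, and L.~Xia, ``Universal and robust distributed network codes,'' arXiv:1008.0045, 2010.

\bibitem{hk} B.~Haeupler and D.~Karger, ``Faster information dissemination in dynamic networks via network coding,'' in \emph{Proc. PODC}, 2011.

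\bibitem{arq} J.~K. Sundararajan, D.~Shah, and M.~M\'edard, ``ARQ for network coding,'' in \emph{Proc. ISIT}, 2008, pp. 1651--1655.

\bibitem{lunfm} D.~S. Lun, P.~Pakzad, C.~Fragouli, M.~M\'edard, and R.~Koetter, ``An analysis of finite-memory random linear coding on packet streams,'' in \emph{Proc. WiOpt}, 2006.

\bibitem{ms} M.~Mukund and M.~Sohoni, ``Keeping track of the latest gossip in a distributed system,'' \emph{Distributed Computing}, vol.~10, pp. 137--148, 1997.

\bibitem{thomas} R.~H. Thomas, ``A majority consensus approach to concurrency control for multiple copy databases,'' \emph{ACM Trans. Database Syst.}, vol.~4, no.~2, 1979.

\bibitem{hs} J.~Heintz and C.-P. Schnorr, ``Testing polynomials which are easy to compute,'' in \emph{Proc. STOC}, 1980.

\bibitem{nft} U.~Niesen, C.~Fragouli, and D.~Tuninetti, ``On the capacity of line networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~11, 2007.

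\bibitem{borel} A.~Borel, \emph{Linear Algebraic Groups}, 2nd~ed. Springer, 1991.

\end{thebibliography}
\end{document}
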